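# A Short Convergence Proof, with a Necessary Correction, for a Self-Adaptive Algorithm for Split Minimization and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaewyong and Sitthithakerngkiet stated that their inertial self-adaptive algorithm converges strongly to the point nearest a given anchor among the common solutions of a split minimization problem and a fixed point problem. We show that this statement is false as printed, even when all step sizes are positive, and we give a short, self-contained proof of a corrected theorem. Under the original hypotheses, the conclusion holds if and only if every weak cluster point of the proximal iterates minimizes the first objective function. This condition is satisfied when that function is an indicator function, and when the ratio of the proximal parameter to the anchoring parameter tends to infinity. In particular, changing one proximal parameter restores the full conclusion with no additional hypothesis. The proof rests on one recursive inequality and needs neither a preliminary boundedness argument nor a division into monotone and nonmonotone cases.

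## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$, and $P_C$ is the metric projection onto a nonempty closed convex set $C$.

The split feasibility problem of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed and convex. Byrne's CQ algorithm [2] solves it with step sizes that depend on $\|A\|$. López et al. [3] computed the step sizes from the current residual instead. Moudafi and Thakur [4] carried this idea over to the split minimization problem:

$$
\text{find } x\in\arg\min f \quad\text{with}\quad Ax\in\arg\min g, \tag{1}
$$

where $f$ and $g$ are proper, convex and lower semicontinuous.

Kaewyong and Sitthithakerngkiet [5] sought a solution of (1) that is also fixed by a nonexpansive mapping $S$. Using inertia and an anchor $v$ of Halpern type [6], they proposed the iteration

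$$
\begin{aligned}
u_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=\operatorname{prox}_{\lambda\tau_n f}\bigl(u_n-\tau_nA^*(I-\operatorname{prox}_{\lambda g})Au_n\bigr),\\
x_{n+1}&=\alpha_nx_n+(1-\alpha_n)S\bigl(\delta_nv+(1-\delta_n)y_n\bigr),
\end{aligned} \tag{2}
$$

with a self-adaptive step size $\tau_n$. Their Theorem 1 asserts that $x_n\to P_\Omega v$, where $\Omega$ is the set of common solutions.

**That theorem cannot be proved as printed, because it is false.** The step size may decay so fast that the proximal step has almost no effect, and then $f$ is not minimized (Example 2). We therefore prove the conclusion under a condition that is both necessary and sufficient. Our proof thus covers every instance in which the assertion of [5] is true.

The argument in [5] first treats boundedness and then separates two cases, using the lemmas of Xu [7] and Maingé [8]. Two shorter routes to theorems of this type are known. The lemma of Saejung and Yotkaew [9] moves the case analysis into a result on real sequences. Alternatively, one keeps the residual, divided by the anchoring parameter, in the error term of Xu's recursion; see, for example, [10,11]. One then proves that the iterates are bounded, that the upper limit of the error term is finite, and, from the variational inequality for $P_\Omega$, that it is nonpositive. More recently, Colao and Foglia [12] combined such a scaled residual with Maingé's lemma for an anchored gradient method whose step sizes dominate the anchoring parameters.

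We borrow the scaled residual from this line of work. Our simplification is to add $\|y_n-v\|^2$ to it, a term that the exact convexity identity for the squared norm supplies. The sum is a penalized squared distance from $v$ to $\Omega$. It is nonnegative, and it bounds the iterates along the only subsequences that matter. The separate boundedness and finiteness steps then disappear, and the only property of $P_\Omega v$ that we need is that it is a nearest point.

This paper has three aims: (1) to prove the corrected theorem directly; (2) to recover the full conclusion of [5], under its original hypotheses, by changing one proximal parameter; and (3) to show by examples that a correction is unavoidable.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence means the weak limit of a subsequence.

We use the following textbook facts about a real Hilbert space $H$ [13]. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, and lower semicontinuous convex functions are weakly lower semicontinuous. The fixed point set $Fix(S)$ of a nonexpansive (that is, 1-Lipschitz) mapping $S:H\to H$ is closed and convex. Finally, for $a,b\in H$ and $t\in[0,1]$,

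$$
\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2. \tag{3}
$$

**Definition 1.** *Let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For $\mu>0$, put*

$$
\operatorname{prox}_{\mu\varphi}(q)=\arg\min_{y\in H}\Bigl\{\varphi(y)+\frac1{2\mu}\|y-q\|^2\Bigr\}.
$$

The step size in [5] can equal zero, but the proximal operator of order zero is not defined there. We take $\operatorname{prox}_{0\varphi}=P_{\overline{\operatorname{dom}\varphi}}$, which agrees with the treatment of indicator functions in [5, Example 1], and we put $0\cdot\infty=0$. Our main counterexample does not depend on this convention.

**Lemma 1.** *Let $\varphi$ be as in Definition 1, let $z$ minimize $\varphi$, and let $y=\operatorname{prox}_{\mu\varphi}(q)$ with $\mu\ge0$. Then*

$$
0\le\mu\bigl(\varphi(y)-\varphi(z)\bigr)\le\langle q-y,\,y-z\rangle, \tag{4}
$$

$$
\|y-z\|^2+\|q-y\|^2+2\mu\bigl(\varphi(y)-\varphi(z)\bigr)\le\|q-z\|^2. \tag{5}
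$$

**Proof.** For $\mu>0$, (4) is the optimality condition $(q-y)/\mu\in\partial\varphi(y)$ tested at $z$. For $\mu=0$, it is the usual inequality for a projection. Expanding $\|(q-y)+(y-z)\|^2$ gives (5). $\square$

## 3. Results

Let $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $S:H_1\to H_1$ be nonexpansive. The set of common solutions is the closed convex set

$$
\Omega=\{x\in Fix(S): x\in\arg\min f,\ Ax\in\arg\min g\}.
$$

The following conditions are those of [5], except that we also allow $\theta_n=0$.

**Assumption 1.** *The parameters $\alpha_n,\delta_n\in(0,1)$, $\rho_n\in(0,4)$ and $\theta_n\ge0$ satisfy:*

- (A1) $\inf_n\alpha_n(1-\alpha_n)>0$;
- (A2) $\delta_n\to0$ and $\sum_n\delta_n=\infty$;
- (A3) $\inf_n\rho_n(4-\rho_n)>0$;
- (A4) $\theta_n\|x_n-x_{n-1}\|/\delta_n\to0$.

To treat the original algorithm and its repair together, we let the two proximal operators of $f$ have arbitrary orders $\mu_n,\nu_n\ge0$, which may depend on the iterates.

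---

**Algorithm 1.** The iteration of [5] with free proximal parameters.

**Initialization:** Fix $\lambda>0$ and $v,x_0,x_1\in H_1$.

**Iterative step:** For $n\ge1$, put

$$
\begin{aligned}
u_n&=x_n+\theta_n(x_n-x_{n-1}), & r_n&=Au_n-\operatorname{prox}_{\lambda g}(Au_n),\\
q_n&=u_n-\tau_nA^*r_n, & y_n&=\operatorname{prox}_{\mu_nf}(q_n),\\
w_n&=\delta_nv+(1-\delta_n)y_n, & x_{n+1}&=\alpha_nx_n+(1-\alpha_n)Sw_n,
\end{aligned}
$$

where

$$
D_n=\|A^*r_n\|^2+\|u_n-\operatorname{prox}_{\nu_nf}(u_n)\|^2,\qquad
\tau_n=\begin{cases}\dfrac{\rho_n\|r_n\|^2}{2D_n},&D_n>0,\\[2mm]0,&D_n=0.\end{cases}
$$

---

The *original algorithm* (2) is the case $\mu_n=\nu_n=\lambda\tau_n$. Its formula for $\tau_n$ is implicit, but this causes no difficulty, since we use only that the displayed equations hold. As in the convergence analysis of [5], we consider the infinite sequence of iterates, without a stopping rule.

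**Theorem 1.** *Suppose that $\Omega\ne\emptyset$ and that the sequences of Algorithm 1 satisfy Assumption 1. Then $x_n\to P_\Omega v$ if either of the following conditions holds:*

*(i) $\mu_n/\delta_n\to\infty$;*

*(ii) every weak cluster point of $\{y_n\}$ minimizes $f$.*

*Conversely, $x_n\to P_\Omega v$ implies (ii).*

**Proof.** Put $z=P_\Omega v$, $d=\|v-z\|$, $a_n=\|x_n-z\|^2$ and $e_n=\|u_n-x_n\|/\delta_n$. By Assumption 1, $e_n\to0$, and $\alpha_n$, $1-\alpha_n$, $\rho_n$ and $4-\rho_n$ are bounded away from zero.

**Step 1. A recursive inequality.** Applying (4) to $g$ at $Au_n$ gives $\|r_n\|^2\le\langle A^*r_n,u_n-z\rangle$. In particular, $D_n=0$ forces $r_n=0$. Hence, for every $n$,

$$
2\tau_nD_n=\rho_n\|r_n\|^2,\qquad \|q_n-u_n\|^2\le\tau_n^2D_n=\tfrac{\rho_n}{2}\tau_n\|r_n\|^2. \tag{6}
$$

Expanding $\|(u_n-z)-\tau_nA^*r_n\|^2$ now yields

$$
\|q_n-z\|^2\le\|u_n-z\|^2-\tfrac{4-\rho_n}{2}\tau_n\|r_n\|^2. \tag{7}
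$$

Define the residual and the penalized squared distance by

$$
\begin{aligned}
R_n&=\tfrac{4-\rho_n}{2}\tau_n\|r_n\|^2+\|y_n-q_n\|^2+2\mu_n\bigl(f(y_n)-f(z)\bigr)+\alpha_n\|x_n-Sw_n\|^2,\\
E_n&=(1-\delta_n)\bigl(\|y_n-v\|^2+R_n/\delta_n\bigr).
\end{aligned}
$$

All four terms of $R_n$ are nonnegative. From (3) and $\|Sw_n-z\|\le\|w_n-z\|$,

$$
\begin{aligned}
a_{n+1}&\le\alpha_na_n+(1-\alpha_n)\bigl[\|w_n-z\|^2-\alpha_n\|x_n-Sw_n\|^2\bigr],\\
\|w_n-z\|^2&=\delta_nd^2+(1-\delta_n)\bigl[\|y_n-z\|^2-\delta_n\|y_n-v\|^2\bigr].
\end{aligned}
$$

By (5) and (7), $\|y_n-z\|^2-\alpha_n\|x_n-Sw_n\|^2\le\|u_n-z\|^2-R_n$. Since $0<1-\delta_n<1$, these three relations give

$$
a_{n+1}\le\alpha_na_n+(1-\alpha_n)\bigl[(1-\delta_n)\|u_n-z\|^2+\delta_n(d^2-E_n)\bigr].
$$

Moreover, $\|u_n-z\|^2\le(\sqrt{a_n}+\delta_ne_n)^2\le(1+\delta_n/2)a_n+3\delta_ne_n^2$, and $(1-\delta_n)(1+\delta_n/2)\le1-\delta_n/2$. With $\gamma_n=(1-\alpha_n)\delta_n/2$, we obtain

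$$
a_{n+1}\le(1-\gamma_n)a_n+2\gamma_n\bigl(d^2-E_n+3e_n^2\bigr). \tag{8}
$$

**Step 2. We have $\liminf E_n\ge d^2$.** Suppose instead that $E_n\to L<d^2$ along a subsequence. Throughout this step, $n$ runs over that subsequence. By the definition of $E_n$, the points $y_n$ are bounded and $R_n=O(\delta_n)$. Passing to a further subsequence, we may assume $y_n\rightharpoonup p$. Then

$$
\|p-v\|^2\le\liminf\|y_n-v\|^2\le L<d^2,
$$

so it suffices for a contradiction to show that $p\in\Omega$.

Since $R_n\to0$, we have $\tau_n\|r_n\|^2\to0$, $y_n-q_n\to0$ and $x_n-Sw_n\to0$. Also $q_n-u_n\to0$ by (6), $u_n-x_n\to0$ by (A4), and $w_n-y_n=\delta_n(v-y_n)\to0$. Thus $u_n$ and $w_n$ are bounded, both converge weakly to $p$, and $w_n-Sw_n\to0$.

*The point $p$ is fixed by $S$.* Since $\|w_n-Sp\|\le\|w_n-Sw_n\|+\|w_n-p\|$,

$$
\|p-Sp\|^2=\|w_n-Sp\|^2-\|w_n-p\|^2-2\langle w_n-p,\,p-Sp\rangle\le o(1).
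$$

*The point $Ap$ minimizes $g$.* By (5), $\|r_n\|\le\|Au_n-Az\|$ and $\|u_n-\operatorname{prox}_{\nu_nf}(u_n)\|\le\|u_n-z\|$, so $D_n$ is bounded. By (6), $\rho_n\|r_n\|^4=2D_n\tau_n\|r_n\|^2\to0$. Hence $r_n\to0$ and $Au_n-r_n\rightharpoonup Ap$. By (4),

$$
\lambda\bigl(g(Au_n-r_n)-g(Az)\bigr)\le\langle r_n,\,Au_n-r_n-Az\rangle\to0,
$$

and weak lower semicontinuity gives $g(Ap)\le g(Az)$.

*The point $p$ minimizes $f$.* Under (ii), this is assumed. Under (i), $f(y_n)-f(z)\le R_n/(2\mu_n)=O(\delta_n/\mu_n)\to0$, so $f(p)\le f(z)$ by weak lower semicontinuity.

Therefore $p\in\Omega$, which is the desired contradiction.

**Step 3. Convergence.** Let $\varepsilon>0$. By Step 2, there is an $N$ such that $2(d^2-E_n+3e_n^2)\le\varepsilon$ for all $n\ge N$. For these $n$, (8) gives

$$
a_{n+1}-\varepsilon\le(1-\gamma_n)(a_n-\varepsilon)\le\dots\le(a_N-\varepsilon)\prod_{k=N}^n(1-\gamma_k).
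$$

The product tends to zero because $\sum\gamma_k=\infty$. Hence $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to z$.

Conversely, if $x_n\to z$, then (5) and (7) give $\|y_n-z\|\le\|u_n-z\|\to0$, so (ii) holds. $\square$

**Corollary 1.** *Suppose that $\Omega\ne\emptyset$ and that Assumption 1 holds.*

*(a) The original algorithm converges strongly to $P_\Omega v$ if and only if (ii) holds. In particular, it does so if $\tau_n/\delta_n\to\infty$, and it does so if $f$ is constant on its domain, as an indicator function is.*

*(b) If $\operatorname{prox}_{\lambda\tau_nf}$ in the formula for $y_n$ is replaced by $\operatorname{prox}_{\mu_nf}$, with $\mu_n=\lambda$ or $\mu_n=\lambda\max\{\tau_n,\sqrt{\delta_n}\}$, then $x_n\to P_\Omega v$ with no further hypothesis.*

**Proof.** If $f$ is constant on its domain, then $\operatorname{dom}f=\arg\min f$ is closed and convex and contains every $y_n$, so (ii) holds. The other assertions are special cases of Theorem 1. $\square$

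**Remark 1.**

(a) Theorem 1 places no restriction on $\nu_n\ge0$. The choice $\mu_n=\nu_n=\lambda$ gives a convergent algorithm with an explicit step size that does not involve $\|A\|$.

(b) Several ingredients are standard and were proved above for completeness. Estimate (7) is the step size computation of [3,4]. The verification of $Sp=p$ is the usual proof of Browder's demiclosedness principle (see [13]), and Step 3 is the elementary argument behind Xu's lemma [7]. An analogue of condition (i), and the use of Young's inequality to absorb a perturbation into the anchoring term, appear in [12].

## 4. Examples

We first show that the restriction on $f$ in Corollary 1(a) cannot be replaced by a weaker restriction on $f$ alone.

**Example 1.** Let $f$ be any proper, convex, lower semicontinuous function that has a minimizer and is not constant on its domain. Choose $v\in\operatorname{dom}f\setminus\arg\min f$, and take $g=0$, $S=I$ and $x_0=x_1=v$. In the original algorithm, $r_n=0$ and $\tau_n=0$, so

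$$
x_n=u_n=y_n=v\notin\Omega\quad\text{for all }n\ge1.
$$

This holds for all parameters satisfying (A1)–(A3), and (A4) is automatic. The stopping rule of [5], namely $x_{n+1}=y_n=u_n=x_n$, also returns the nonsolution $v$.

Example 1 uses the proximal operator of order zero. In the next example, all step sizes are positive, so no convention is involved.

**Example 2.** Let $H_1=\mathbb R^2$ and $H_2=\mathbb R$. Let $g$ be the indicator function of $\{0\}$, and put

$$
f(s,t)=|t|,\qquad A(s,t)=s,\qquad S(s,t)=(0,t).
$$

Then $\Omega=\{(0,0)\}$. Run the original algorithm with

$$
\lambda=1,\quad\rho_n=2,\quad\alpha_n=\tfrac18,\quad\delta_n=\tfrac1{n+1},\quad\theta_n=8^{-n},
$$

and with $v=(0,2)$, $x_0=(1,2)$ and $x_1=(\tfrac18,2)$.

Write $x_n=(s_n,t_n)$ and $u_n=(\sigma_n,\xi_n)$. The form of $S$ gives $s_n=8^{-n}$, so $\sigma_n=8^{-n}(1-7\cdot8^{-n})\in(0,8^{-n})$ for $n\ge1$. The step size equation is

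$$
\tau_n\bigl(\sigma_n^2+\min\{\tau_n,|\xi_n|\}^2\bigr)=\sigma_n^2. \tag{9}
$$

As a function of $\tau_n\ge0$, the left side is continuous and strictly increasing. It vanishes at $0$ and is at least $\sigma_n^2$ at $1$. Thus (9) has a unique solution, which lies in $(0,1]$, and the algorithm is well defined. Its stopping rule is never met, because $s_{n+1}\ne s_n$. If $\xi_n\ge1$, then (9) gives $\tau_n^3\le\sigma_n^2$, and hence $\tau_n\le4^{-n}$.

We prove by induction that

$$
|t_n-2|\le c_n:=\sum_{k=1}^{n-1}\bigl(8^{-k}+4^{-k}\bigr)<\tfrac17+\tfrac13<\tfrac12. \tag{10}
$$

This holds for $n=0,1$. If it holds up to $n\ge1$, then $|t_n-t_{n-1}|\le1$, so $|\xi_n-2|\le c_n+8^{-n}<1$. Therefore $\tau_n\le4^{-n}$, and the second coordinate of $y_n$ is $\xi_n-\tau_n$. Now $t_{n+1}$ is a convex combination of $t_n$, $2$ and $\xi_n-\tau_n$, each of which lies within $c_{n+1}$ of $2$. This proves (10).

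The sequence $\{x_n\}$ is bounded and $\theta_n/\delta_n\to0$, so (A4) holds, as do (A1)–(A3). Every hypothesis of [5, Theorem 1] is satisfied. Nevertheless, $t_n>3/2$ for all $n$, so $\{x_n\}$ does not converge to the only point of $\Omega$.

**Remark 2.** The proof in [5] treats $l=\frac12\|(I-\operatorname{prox}_{\lambda\tau_nf})(\cdot)\|^2$ as one fixed function when it passes to a weak limit, although $l$ depends on $n$. If $\tau_n\to0$, these residuals can tend to zero far from $\arg\min f$, as they do in Example 2. Making the step size explicit by taking $\nu_n=\lambda$, while keeping $\mu_n=\lambda\tau_n$, does not help. In Example 2, $\xi_n\ge1$ then gives $\tau_n=\sigma_n^2/(\sigma_n^2+1)\le4^{-n}$, and the same induction applies.

Finally, no fixed lower bound on $\mu_n/\delta_n$ can take the place of condition (i).

**Example 3.** Fix $c>0$. On $H_1=H_2=\mathbb R$, take $f=|\cdot|$, $g=0$ and $A=S=I$, so that $\Omega=\{0\}$. Let $v=2c$, $x_0=x_1=c$, $\delta_n=1/(n+1)$ and $\mu_n=c/n$. If $x_{n-1}=x_n=c$, then $y_n=c-c/n$ and $w_n=c$. Hence $x_n=c\notin\Omega$ for all $n$, whatever the remaining parameters, although $\mu_n/\delta_n>c$.

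## 5. Conclusions

The convergence theorem of [5] fails as printed because its proximal parameter can be too small relative to its anchoring parameter. Under the hypotheses of [5], Theorem 1 gives a necessary and sufficient condition for the stated conclusion. Corollary 1 recovers that conclusion for the unchanged algorithm when $f$ is an indicator function, and for every admissible $f$ after one proximal parameter is changed. The proof consists of inequality (8) and the observation that $\liminf E_n<d^2$ would produce a solution closer to $v$ than $P_\Omega v$.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
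4. Moudafi, A.; Thakur, B.S. Solving proximal split feasibility problems without prior knowledge of operator norms. *Optim. Lett.* **2014**, *8*, 2099–2110.
5. Kaewyong, N.; Sitthithakerngkiet, K. A self-adaptive algorithm for the common solution of the split minimization problem and the fixed point problem. *Axioms* **2021**, *10*, 109.
6. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
7. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
8. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
9. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
10. Yao, Y.; Yao, Z.; Abdou, A.A.N.; Cho, Y.J. Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis. *Fixed Point Theory Appl.* **2015**, *2015*, 205.
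11. Wang, F.; Xu, H.K. Weak and strong convergence of two algorithms for the split fixed point problem. *Numer. Math. Theory Methods Appl.* **2018**, *11*, 770–781.
12. Colao, V.; Foglia, K.R. On the convergence of HalpernSGD. *arXiv* **2026**, arXiv:2601.18906.
13. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
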